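\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\maj}{maj}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\unsat}{\textsc{unsat}}

\begin{document}

\title{Probabilistic trials suffice for hidden 2SAT\\ and for every tractable constraint language}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does a constraint satisfaction problem become harder when its constraints are hidden? In the model of Arad, Bouland, Grier, Santha, Sundaram and Zhang (MFCS~'16), an algorithm submits distributions over assignments and is told only the index of a constraint with the largest probability of violation. They solved hidden 1SAT, and hidden 2SAT without repeated clauses, in polynomial time, and left general 2SAT open. We give a deterministic polynomial time algorithm for all hidden 2SAT instances, using only product distributions. We then show that, with correlated distributions, every hidden problem of bounded arity reduces in randomized polynomial time to its explicit version. Consequently, the Bulatov--Zhuk dichotomy holds for hidden instances with the same dividing line. In the quantum setting, we solve hidden 1QSAT with $n$ qubits and $m$ projectors to precision $\epsilon$ in time $\poly(n,m)/\epsilon^2$. The previous bound was $(nm)^{O(\log(1/\epsilon))}$, and the new dependence on $\epsilon$ is optimal.
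\end{abstract}

\section{Introduction}

The complexity of constraint satisfaction problems (CSPs) is well understood when the instance is given explicitly. Schaefer~\cite{Sch78} classified the Boolean problems, whose tractable cases include 2SAT, Horn-SAT and linear equations. Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20} proved that every finite constraint language over a finite domain gives a problem that is in P or NP-complete. All the algorithms behind these results read the constraints.

The trial and error model of Bei, Chen and Zhang~\cite{BCZ13} takes this access away. An algorithm may only test assignments, and a failed test yields the index of some violated constraint, without its variables or its relation. In that model 1SAT is already NP-hard~\cite{IKQSS18}. Arad, Bouland, Grier, Santha, Sundaram and Zhang~\cite{ABGSSZ16} therefore allowed a trial to be a probability distribution over assignments, answered by the index of a \emph{worst violated} constraint, that is, one whose probability of violation is largest. They showed that this restores polynomial time for 1SAT, and for 2SAT when no clause is repeated. We ask how far this phenomenon extends:
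\begin{center}
\emph{Can every tractable CSP be solved in polynomial time by probabilistic trials?}
\end{center}

Repetitions are the first obstacle, and 2SAT with repetitions was left open in~\cite{ABGSSZ16}. In a formula without them, two different indices certify two different clauses, and the 2SAT algorithm of~\cite{ABGSSZ16} tests for a clause by checking whether the answer changes between two trials. When a clause has many copies, the oracle can change its answer at will, and can use the copies to imitate clauses that are absent. Our algorithms never draw a conclusion from two indices being different. They rely on the fact that each index denotes the same constraint throughout.

\subparagraph*{Relation to prior work.}
The closest work is~\cite{ABGSSZ16}, and we know of no later improvement of its results. For $n$ variables and $m$ clauses, it solves hidden 1SAT in time $O(mn^2)$ and repetition-free hidden 2SAT in time $O(n^2)$. In the latter case it also learns an equivalent formula in polynomial time. Its 1SAT algorithm keeps a list of candidates, one of which is good, and shortens the list by retaining one candidate for each oracle answer. We borrow this pruning idea in Sections~\ref{sec:2sat}, \ref{sec:csp} and~\ref{sec:q}. The same paper solves hidden 1QSAT to precision $\epsilon$ in time $O((2mn)^{2\log(1/\epsilon)}mn^2)$. It also learns a large class of hidden 2QSAT instances, a problem we do not treat here.

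Ivanyos, Kulkarni, Qiao, Santha and Sundaram~\cite{IKQSS18} proved transfer theorems for the oracle that returns an arbitrary violated constraint. There, a hidden CSP is equivalent to an explicit CSP over a richer language, made of unions of the original constraints, and this language is often intractable. Our transfer theorem for the worst violated oracle leaves the language unchanged.

Two earlier papers study geometric problems with similar feedback. Bei, Chen and Zhang~\cite{BCZ15} solve a hidden linear program from the indices of furthest violated constraints, assuming non-degeneracy. Goldberg and Marmolejo-Coss\'io~\cite{GM18} learn convex partitions from label queries, efficiently when the dimension or the number of regions is constant. The convex problems that arise below are degenerate, and both their dimension and their number of pieces grow. What we exploit is that every piece comes from a known family of polynomial size.

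\subparagraph*{Our Results.}
We first remove the assumption on repetitions from the main theorem of~\cite{ABGSSZ16}.

\begin{theorem*}[Informal statement]
Every hidden 2SAT formula can be solved, and an equivalent formula learned, in deterministic polynomial time. The algorithm proposes $O(n^3m^3)$ product distributions, each specified to inverse polynomial precision.
\end{theorem*}

The proof is in Section~\ref{sec:2sat}. Adding suitable noise to an assignment forces the oracle to return the first violated clause in a fixed order. Two assignments with the same answer then satisfy the same initial segments of the formula. This lets us build solutions by taking majorities of assignments, while storing only polynomially many of them.

Our second result answers the question above for all problems of bounded arity.

\begin{theorem*}[Informal statement]
Every hidden CSP of bounded arity, with repetitions allowed, reduces in randomized polynomial time to the explicit CSP with the same constraint types. In particular, for each finite constraint language $\Gamma$ over a finite domain, hidden $\CSP(\Gamma)$ is solvable in randomized polynomial time if $\CSP(\Gamma)$ is in $\mathrm{P}$, and is $\mathrm{NP}$-hard otherwise.
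\end{theorem*}

This covers, for example, Horn-$k$SAT and systems of linear equations with $k$ variables each over a fixed finite field. The main tool, proved in Section~\ref{sec:convex}, produces a short list containing an approximate minimizer of a hidden maximum of convex functions, without ever seeing a value of that maximum. Section~\ref{sec:csp} derives the reduction from it.

The trials of the reduction are uniform distributions on multisets of polynomial size, so inverse polynomial precision again suffices. They are not product distributions. The model of~\cite{ABGSSZ16} is introduced with general distributions, but its classical definitions and algorithms specialize to products. We leave open whether the general reduction can be made deterministic, or carried out with product distributions alone.

Finally, in Section~\ref{sec:q} we bring the time for hidden 1QSAT at inverse polynomial precision down from quasi-polynomial to polynomial.

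\begin{theorem*}[Informal statement]
A hidden 1QSAT instance with $n$ qubits and $m$ projectors can be solved to precision $\epsilon$ with $O(nm^4/\epsilon^2)$ trials and in time $O(n^2m^4/\epsilon^2)$. Every algorithm needs $\Omega(1/\epsilon^2)$ trials.
\end{theorem*}

\section{Notations and Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. For a function $w$ on a finite set and a subset $A$, we write $w(A)=\sum_{z\in A}w(z)$.

\subparagraph*{Constraint satisfaction.}
An assignment is an element of $\{0,\dots,q-1\}^n$, where $q\ge2$. A \emph{constraint of arity at most $k$} is a function $T$ from assignments to $\{0,1\}$ that depends only on a set of at most $k$ variables, its \emph{scope}. Our convention is that $T(y)=1$ when $y$ \emph{violates} $T$. An instance is a sequence $\Phi=(C_1,\dots,C_m)$ of members of a known set $\cT$ of constraints. The members of $\cT$ are called \emph{types}, and several $C_j$ may have the same type. A \emph{solution} violates no $C_j$. A type is \emph{implied} by $\Phi$ if no solution violates it. Since every $C_j$ is implied, the set of all implied types is \emph{equivalent} to $\Phi$, meaning that it has the same solutions.

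For 2SAT, the types are the clauses with one literal, or with two literals on distinct variables. For a finite set $\Gamma$ of relations, the types of $\CSP(\Gamma)$ are all applications of a relation in $\Gamma$ to a tuple of variables.

\subparagraph*{Hidden instances.}
The algorithm knows $n$, $m\ge1$ and $\cT$. A \emph{trial} is a distribution $D$ over assignments, given either as a product distribution or as the uniform distribution on a listed multiset. A single assignment is a special case of both. The oracle \emph{accepts} $D$ if no constraint is violated with positive probability. Otherwise it returns an index $j\in[m]$ maximizing $\Pr_{y\sim D}[C_j(y)=1]$. The instance is fixed in advance, but ties may be broken adversarially, depending on the entire history. To solve the instance is to output a solution, or \unsat{} if there is none. Running times count arithmetic operations and include writing down the trials.

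\section{Hidden 2SAT with repetitions}\label{sec:2sat}

Call literals \emph{compatible} if none is the negation of another. Compatible literals need not be distinct.

\begin{theorem}\label{thm:2sat}
Let $\Phi$ be a hidden 2SAT formula with $n$ variables and $m$ clauses, possibly repeated. A deterministic algorithm solves $\Phi$, and finds all clauses of at most two literals that $\Phi$ implies, using $O(n^3m^3)$ trials and $O(n^4m^3)$ time. Each trial is a product distribution whose marginals are multiples of $1/(4n^2)$.
\end{theorem}

We begin by restricting the choices of the oracle.

\begin{lemma}\label{lem:first}
There is an ordering $T_1,\dots,T_r$ of the clause types, depending only on $n$, with the following property. For any assignment $y$, at most two trials produce a \emph{label} $j\in\{0,\dots,m\}$ such that $j=0$ if $y$ is a solution, and otherwise $j\ge1$ and $C_j$ is a clause of earliest type among the clauses of $\Phi$ violated by $y$.
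\end{lemma}

\begin{proof}
Put $M=4n^2$. Describe the scope of a clause by a pair $0\le i'<i\le n$, with $i'=0$ for a unit clause, and give it the weight
\[
\Bigl(1-\frac iM\Bigr)\Bigl(1-\frac{i'}M\Bigr)=\frac{M^2-(i+i')M+ii'}{M^2}.
\]
Since $0\le ii'<M$, the weight determines $ii'$ and $i+i'$, and hence the scope. Order the types by decreasing weight, and arbitrarily within each scope.

Propose $y$, and give it label $0$ if it is accepted. Otherwise propose the distribution that flips each $y_i$ independently with probability $i/M$, and take the answer as the label. A clause satisfied by $y$ is now violated with probability at most $n/M\le1/4$. A clause violated by $y$ is violated with probability equal to its weight, which is at least $9/16$. So the answer is a clause of largest weight among those that $y$ violates. As $y$ violates only one type on each scope, this clause has the earliest type.
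\end{proof}

For $0\le t\le r$, let $V_t$ be the set of assignments satisfying all clauses of $\Phi$ whose type is among $T_1,\dots,T_t$. Thus $V_0=\{0,1\}^n$, and $V_r$ is the set of solutions. The algorithm does not know these sets, but they have two useful properties.
\begin{itemize}
\item[(P1)] If $y$ and $y'$ receive the same label, then for every $t$ either both or neither lie in $V_t$. For label $0$, both lie in every $V_t$. For a label $j$ with $C_j$ of type $T_s$, each lies in $V_t$ exactly when $t<s$.
\item[(P2)] Each $V_t$ is closed under the coordinatewise majority $\maj$ of three assignments. Indeed, if three assignments satisfy a clause of at most two literals, then one literal is true in two of them.
\end{itemize}

For explicit instances, one can add the constraints one at a time while keeping a witness for each small projection of the solution set. This is the method of Bulatov and Dalmau~\cite{BD06,Dal06}, and its majority case rests on the argument of Baker and Pixley~\cite{BP75}. Here we know neither which clause comes next nor which witnesses are still valid. Property (P1) shows that it is enough to keep one witness \emph{for each label}.

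\begin{proof}[Proof of Theorem~\ref{thm:2sat}]
The algorithm has a cell $W_j[a,b]$, initially empty, for each label $j$ and each ordered pair $(a,b)$ of compatible literals. To \emph{offer} an assignment $y$ to $(a,b)$ means to obtain a label $j$ for $y$ by Lemma~\ref{lem:first}, and to store $y$ in $W_j[a,b]$ if that cell is empty. Cells are never overwritten.
\begin{enumerate}
\item For each compatible pair $(a,b)$, offer to $(a,b)$ some assignment that makes $a$ and $b$ true.
\item While possible, choose a tuple $(a,b,c,j_1,j_2,j_3)$ that has not been chosen before, such that $a,b,c$ are compatible and the cells $W_{j_1}[a,b]$, $W_{j_2}[a,c]$, $W_{j_3}[b,c]$ are nonempty. Offer
\[
\maj\bigl(W_{j_1}[a,b],\,W_{j_2}[a,c],\,W_{j_3}[b,c]\bigr)
\]
to $(a,b)$.
\end{enumerate}
By induction, every assignment offered to $(a,b)$ makes $a$ and $b$ true. The majority in Step~2 also makes $c$ true, since each of $a,b,c$ is true in at least two of its arguments.

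We claim that the final table has the following property for each $t$:
\begin{equation}\label{eq:inv}
\text{if some assignment in $V_t$ makes $a$ and $b$ true, then $W_j[a,b]\in V_t$ for some $j$.}
\end{equation}
Step~1 gives this for $t=0$. Suppose it holds for $t-1$. If $\Phi$ has no clause of type $T_t$, then $V_t=V_{t-1}$ and there is nothing to prove. Otherwise, let $u\in V_t$ make $a$ and $b$ true, and choose a literal $c$ of $T_t$ that $u$ makes true. Since $u\in V_{t-1}$, the induction hypothesis gives cells $W_{j_1}[a,b]$, $W_{j_2}[a,c]$ and $W_{j_3}[b,c]$ whose contents lie in $V_{t-1}$. Their majority $y$ lies in $V_{t-1}$ by (P2). It makes $c$ true, so $y\in V_t$. At some point Step~2 offered $y$ to $(a,b)$, and it received a label $j$. The cell $W_j[a,b]$ therefore holds an assignment that received the same label as $y$. By (P1), this assignment lies in $V_t$, which proves~\eqref{eq:inv}.

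Take $t=r$. The solutions are exactly the assignments that receive label $0$. Hence $W_0[a,b]$ holds a solution making $a$ and $b$ true if there is one, and is empty otherwise. The algorithm outputs the content of any nonempty cell $W_0[a,b]$, or \unsat{} if there is none. Moreover, $\Phi$ implies $\bar a\vee\bar b$ exactly when $W_0[a,b]$ is empty. The case $a=b$ covers the unit clauses.

There are $O(n^3m^3)$ tuples, and each costs at most two trials and $O(n)$ time. To find the tuples that become available, inspect the $O(nm^2)$ tuples involving a cell at the moment it is filled. There are $O(n^2m)$ cells, so this takes $O(n^3m^3)$ time in total.
\end{proof}

\section{Minimizing a hidden maximum of convex functions}\label{sec:convex}

A general language has no majority operation. We will use convexity in its place: the largest violation probability is a convex function of the trial. This section shows how to exploit this when only indices are observed.

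Fix positive integers $d$ and $L$ and a number $\Lambda>0$, and put
\begin{equation}\label{eq:grid}
G=\{-L,\dots,L\}^d,\qquad \Delta=\Lambda\bigl(d\ln(2L+1)+1\bigr),\qquad \kappa=\frac1{9d^2L}.
\end{equation}
Call $F:\R^d\to\R$ \emph{admissible} if it is convex and $|F(z)-F(z')|\le\Lambda\|z-z'\|_\infty$ for all $z,z'$. The maximum of finitely many admissible functions is admissible. A point $z\in G$ is \emph{$\Delta$-optimal} for $F$ if $F(z)\le\min_GF+\Delta$.

\begin{theorem}\label{thm:convex}
Let $F_1,\dots,F_N$ be known admissible functions, let $\tau:[m]\to[N]$ be an unknown map, and put $F=\max_{j\in[m]}F_{\tau(j)}$. Suppose that a query $z\in G$ is answered by an arbitrary index $j$ with $F_{\tau(j)}(z)=F(z)$. For every integer $s\ge1$, there is a randomized algorithm that, with probability at least $1-2^{-s}$, queries a $\Delta$-optimal point for $F$. It uses $\poly(d,L,m,N,s)$ queries, evaluations of the $F_a$ and other operations.
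\end{theorem}

The map $\tau$ need not be injective, and the algorithm is not required to recognize which of its queries is $\Delta$-optimal.

We need a standard expansion property of log-concave weights on a grid, in the style of Applegate and Kannan~\cite{AK91}. We derive the form that we use from the following two results.
\begin{itemize}
\item \emph{Isoperimetry}~\cite{DF91,LS93}. Let $\mu$ be a finite measure with log-concave density on a convex body of Euclidean diameter $D$. If the body is partitioned into measurable sets $S_1,S_2,S_3$, with $S_1$ and $S_2$ at distance at least $\delta$, then $\mu(S_3)\ge(2\delta/D)\min(\mu(S_1),\mu(S_2))$.
\item \emph{Mixing}~\cite{SJ89}. A finite lazy reversible Markov chain with conductance $\phi>0$ and stationary distribution $\pi$ is, after $t$ steps from any state, within total variation distance $(1-\phi^2/2)^t/\min_z\pi(z)$ of $\pi$.
\end{itemize}
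Two points of $G$ are \emph{neighbors} if their Euclidean distance is $1$. For $A\subseteq G$, let $\partial A$ be the set of points of $A$ with a neighbor in $G\setminus A$.

\begin{lemma}\label{lem:grid}
Let $F$ be admissible and let $w=e^{-F/\Lambda}$.
\begin{itemize}
\item[(a)] Every $A\subseteq G$ satisfies $w(\partial A)\ge\kappa\min(w(A),w(G\setminus A))$.
\item[(b)] With $\poly(d,L,\log(1/\eta))$ operations and evaluations of $F$, one can sample a point of $G$ within total variation distance $\eta$ of the distribution proportional to $w$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $A$ and $G\setminus A$ are nonempty. The unit cubes centered at the points of $G$ tile a cube of diameter $D=(2L+1)\sqrt d$. Give this cube the measure $\mu$ with density $w$. On the unit cube centered at $z$, the density is within a factor $e^{1/2}$ of $w(z)$.

Let $S_2$ be the union of the closed unit cubes centered in $G\setminus A$. Let $S_3$ consist of the other points within distance $\delta$ of $S_2$, and let $S_1$ be the rest. We let $\delta\to0$ with everything else fixed. Apart from a set of volume $O(\delta^2)$ near faces of codimension at least two, $S_3$ is covered by slabs of volume $\delta$, at most $2d$ in each cube centered in $\partial A$. Thus
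\begin{align*}
\mu(S_3)&\le2d\,e^{1/2}\,\delta\,w(\partial A)+O(\delta^2),\\
\min(\mu(S_1),\mu(S_2))&\ge e^{-1/2}\min(w(A),w(G\setminus A))-O(\delta).
\end{align*}
Isoperimetry gives the claimed inequality with constant $1/(edD)$, which is at least $\kappa$.

(b) Use the lazy Metropolis chain. At $z$, it stays with probability $1/2$. Otherwise it picks one of the $2d$ adjacent lattice points $z'$ uniformly, and if $z'\in G$ it moves there with probability $\min(1,w(z')/w(z))$. This chain is reversible, with stationary distribution proportional to $w$. Each move between neighbors has probability at least $1/(4ed)$, so by (a) the conductance is at least $\kappa/(4ed)$. Every stationary probability is at least $e^{-2L}(2L+1)^{-d}$. The mixing bound therefore gives error $\eta/2$ after polynomially many steps. Rounding the transition probabilities to polynomially many bits adds at most $\eta/2$.
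\end{proof}

The algorithm keeps one convex function for each index $j$ and each guess for $\tau(j)$. The correct guesses give upper bounds on $F$, and these can be improved only polynomially many times. Expansion guarantees that random sampling keeps finding improvements until it meets a $\Delta$-optimal point.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For each $(j,a)\in[m]\times[N]$, maintain a set $P_{j,a}\subseteq[N]$, initially equal to $[N]$, and write
\[
U_{j,a}=\max_{b\in P_{j,a}}F_b .
\]
Whenever a query $z$ is answered by $j$, do the following for every $a\in[N]$: delete from $P_{j,a}$ all $b$ with $F_b(z)>F_a(z)$. The element $a$ is never deleted from $P_{j,a}$, so each $U_{j,a}$ is always a known admissible function.

Put $p=\kappa/(2m^2N)$, and perform $\lceil8(mN+s)/p\rceil$ rounds of the following form.
\begin{enumerate}
\item Choose $(j,a)\in[m]\times[N]$ uniformly at random.
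\item Sample $z\in G$ within total variation distance $\kappa/(2m)$ of the distribution proportional to $e^{-U_{j,a}/\Lambda}$, using Lemma~\ref{lem:grid}(b).
\item Query $z$ and all its neighbors, updating the sets after each answer.
\end{enumerate}
The cost is as stated. For the analysis, consider only the correct guesses, and write $P_j=P_{j,\tau(j)}$ and $U_j=U_{j,\tau(j)}$. If $z$ is answered by $j$, then $F_{\tau(i)}(z)\le F_{\tau(j)}(z)$ for every $i$. Hence no $\tau(i)$ is ever deleted from $P_j$, and
\begin{equation}\label{eq:upper}
U_j\ge F\quad\text{at all times.}
\end{equation}
Moreover, $U_j(z)=F(z)$ from the moment that $z$ has been answered by $j$.

At the start of a round, define
\[
A=\{z\in G:\ z\text{ is not $\Delta$-optimal for $F$, and }U_j(z)=F(z)\text{ for some }j\}.
\]
Call the round \emph{useful} if it queries a point outside $A$. Suppose that such a point $z$ is not $\Delta$-optimal. Then $U_j(z)>F(z)$ for every $j$ at the start of the round, whereas equality holds for some $j$ at its end. So one of $P_1,\dots,P_m$ has become smaller. This happens in at most $m(N-1)$ rounds. Therefore, among any $mN$ useful rounds, one queries a $\Delta$-optimal point.

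We show that each round is useful with probability at least $p$, conditioned on any history. Put
\[
w=e^{-F/\Lambda},\qquad w_j=e^{-U_j/\Lambda},\qquad \overline w=\sum_{j=1}^mw_j .
\]
Let $z^*$ minimize $F$ on $G$. No point of $A$ is $\Delta$-optimal, so $z^*\notin A$ and
\[
w(A)\le(2L+1)^de^{-\Delta/\Lambda}\,w(z^*)\le w(z^*)\le w(G\setminus A).
\]
Lemma~\ref{lem:grid}(a) now gives $w(\partial A)\ge\kappa\,w(A)$. On $A$ we have $w\le\overline w\le mw$, by the definition of $A$ and by~\eqref{eq:upper}. Hence
\[
\overline w(\partial A)\ge w(\partial A)\ge\kappa\,w(A)\ge\frac\kappa m\,\overline w(A).
\]
The set $X=(G\setminus A)\cup\partial A$ therefore satisfies $\overline w(X)\ge(\kappa/m)\,\overline w(G)$. So some $j$ has $w_j(X)\ge(\kappa/m)\,w_j(G)$. Step~1 chooses $(j,\tau(j))$ with probability $1/(mN)$, and then Step~2 samples a point of $X$ with probability at least $\kappa/(2m)$. That point or one of its neighbors is outside $A$, so the round is useful.

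The number of useful rounds thus stochastically dominates a binomial variable with mean at least $8(mN+s)$. By the Chernoff bound, it is less than $mN$ with probability at most $e^{-(mN+s)}\le2^{-s}$.
\end{proof}

\section{Hidden CSPs of bounded arity}\label{sec:csp}

A \emph{solver} for $\cT$ receives an explicit subset of $\cT$, and returns an assignment violating none of its members or reports that there is none.

\begin{theorem}\label{thm:transfer}
Let $\cT$ be a set of $N$ constraints of arity at most $k$ on $n$ variables with domain size $q$, given by their scopes and truth tables. For every integer $s\ge1$, there is a randomized algorithm that, given a solver for $\cT$ and a hidden instance $\Phi$ of $m$ constraints from $\cT$,
\begin{itemize}
\item[(a)] outputs a solution with probability at least $1-2^{-s}$ if $\Phi$ is satisfiable, and
\item[(b)] always outputs \unsat{} if $\Phi$ is unsatisfiable.
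\end{itemize}
It uses $\poly((nq)^k,N,m,s)$ time, trials and calls to the solver. Each trial is the uniform distribution on a multiset of $\poly((nq)^k,N,m)$ assignments.
\end{theorem}

The algorithm grows a multiset of non-solutions in which no constraint of $\Phi$ is violated too often. By counting, such a multiset has bounded size. To enlarge it, we need an assignment that satisfies the constraints that have reached their limit. Theorem~\ref{thm:convex} will supply an explicit satisfiable set containing those constraints, which we pass to the solver. Since the multiset cannot grow forever, the solver must eventually return a solution of $\Phi$.

We first show that the effect of any assignment on the constraints can be reproduced by a signed combination of known assignments. Let $Z$ be the set of assignments with at most $k$ nonzero coordinates, and put $d=|Z|\le(nq)^k$ and $K=(2n+1)^k$. For $T\in\cT$ and $z\in\R^Z$, define
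\[
\ell_T(z)=\sum_{u\in Z}z_u\,T(u).
\]

\begin{lemma}\label{lem:span}
For every assignment $y$, there is $c(y)\in\mathbb Z^Z$ with $\|c(y)\|_\infty\le K$ such that $\ell_T(c(y))=T(y)$ for all $T\in\cT$.
\end{lemma}

\begin{proof}
For $I\subseteq[n]$, let $y_I$ agree with $y$ on $I$ and be zero elsewhere. M\"obius inversion gives
\[
T(y)=\sum_{S\subseteq[n]}\ \sum_{I\subseteq S}(-1)^{|S\setminus I|}\,T(y_I).
\]
If $|S|>k$, then $S$ contains a variable outside the scope of $T$, and the terms of the inner sum cancel in pairs. At most $\sum_{i\le k}\binom ni2^i\le K$ terms have $|S|\le k$. In each of them $y_I\in Z$, and the coefficient is $\pm1$ and does not depend on $T$. Collecting these terms gives $c(y)$.
\end{proof}

Put $\Lambda=5Nd$, and let $R$ be the least positive integer with $R>2\Lambda(d\ln(12KNR+1)+1)$. Then $R=O(Nd^2\log(KNd))$. Set
\[
L=6KNR,\qquad B=(L+1)d,
\]
and define $G\subseteq\mathbb Z^Z$ and $\Delta$ by~\eqref{eq:grid}. The choice of $R$ says that $\Delta<R/2$.

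For a multiset $Y$ of assignments and $z\in G$, let $D(Y,z)$ be the uniform distribution on the multiset formed by $Y$ together with $L+1+z_u$ copies of each $u\in Z$. The number of its members that violate $T$ is $v_T(Y)+\ell_T(z)$, where
\[
v_T(Y)=\sum_{y\in Y}T(y)+(L+1)\sum_{u\in Z}T(u).
\]
We call the nonnegative integer $v_T(Y)$ the \emph{load} of $T$. It can be computed without the oracle.

The algorithm will begin by proposing the all-zero assignment, so we may assume that this is not a solution. Then $D(Y,z)$ is never accepted, and the answer to it is an index $j$ maximizing $v_{C_j}(Y)+\ell_{C_j}(z)$.

Call $Y$ \emph{light} if $v_{C_j}(Y)\le B$ for every $j$. The empty multiset is light. For a light $Y$, call $C_j$ \emph{tight} if $v_{C_j}(Y)=B$.

\begin{lemma}\label{lem:tight}
There is a randomized procedure that, given $Y$ and an integer $s'\ge1$, outputs a list of subsets of $\cT$ in time $\poly((nq)^k,N,m,|Y|,s')$. If $Y$ is light, then with probability at least $1-2^{-s'}$ some listed set contains every tight constraint and contains only types implied by $\Phi$.
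\end{lemma}

\begin{proof}
Define the known functions
\begin{align*}
h(z)&=\sum_{T'\in\cT}\bigl(2R-\ell_{T'}(z)\bigr)_++\frac{\|z\|_\infty}{2K},\\
F_T(z)&=h(z)+3N\bigl(v_T(Y)+\ell_T(z)-B\bigr)_+\qquad(T\in\cT),
\end{align*}
and let $F=\max_jF_{C_j}$. The function $h$ rewards an increase in the violation of any type. The last term penalizes such an increase when it takes a constraint of $\Phi$ beyond $B$.

Each $\ell_T$ is linear and $d$-Lipschitz in the norm $\|\cdot\|_\infty$. So each $F_T$ is convex, with Lipschitz constant at most $4Nd+1\le\Lambda$. The answer $j$ to the trial $D(Y,z)$ satisfies $F_{C_j}(z)=F(z)$. We can therefore run the algorithm of Theorem~\ref{thm:convex} with parameter $s'$. For every point $z$ that it queries, we list the set
\[
\Psi(z)=\{T\in\cT:\ \ell_T(z)\le R\}.
\]
It remains to show that $\Psi(z)$ has both properties when $Y$ is light and $z$ is $\Delta$-optimal. In that case $F(0)=2RN$, and so
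\begin{equation}\label{eq:value}
F(z)\le2RN+R/2 .
\end{equation}
All terms in the definitions of $h$ and $F_T$ are nonnegative.

If $C_j$ is tight, then $3N\ell_{C_j}(z)\le F_{C_j}(z)\le3RN$ by~\eqref{eq:value}. Hence $C_j\in\Psi(z)$.

Now suppose that some $T\in\Psi(z)$ is not implied. Take a solution $y$ with $T(y)=1$, and put $z'=z+R\,c(y)$. By~\eqref{eq:value} we have $\|z\|_\infty\le4KNR+KR$. Thus $\|z'\|_\infty\le4KNR+2KR\le L$, and $z'\in G$. By Lemma~\ref{lem:span},
\[
\ell_{T'}(z')=\ell_{T'}(z)+R\,T'(y)\qquad\text{for all }T'\in\cT.
\]
We compare $F(z')$ with $F(z)$. Since $y$ is a solution, the penalty term of every $F_{C_j}$ is unchanged. No term of the sum in $h$ increases, and the term belonging to $T$ decreases by $R$, because $\ell_T(z)\le R$. The norm term increases by at most $R/2$. Hence $F(z')\le F(z)-R/2<F(z)-\Delta$, contradicting the $\Delta$-optimality of $z$.
\end{proof}

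\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Propose the all-zero assignment, and output it if it is accepted. Otherwise put $s'=s+\lceil\log_2(mB+1)\rceil$, and let the list $\cL_0$ consist of the empty multiset. For $t=0,1,\dots,mB$, construct $\cL_{t+1}$ as follows.
\begin{enumerate}
\item For each $Y\in\cL_t$, run the procedure of Lemma~\ref{lem:tight}, and call the solver on every listed set. Propose each assignment $y$ that the solver returns. If it is accepted, output it and stop. Otherwise record $Y+y$, the multiset $Y$ with $y$ added, as a candidate.
\item For each candidate $Y'$, propose $D(Y',0)$ and note the answer.
\item For each $j$ that occurred as an answer in Step~2, and each $T\in\cT$, put into $\cL_{t+1}$ one candidate that minimizes $v_T$ among the candidates with answer $j$.
\end{enumerate}
If all stages end without a solution, output \unsat.

Each list $\cL_t$ has at most $mN$ members, and each member consists of $t$ non-solutions. This gives the bounds on the cost and on the size of the trials. Only accepted assignments are output, which proves (b).

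For (a), let $\Phi$ be satisfiable, and suppose that $\cL_t$ contains a light multiset. Let $Y$ be the first one. With probability at least $1-2^{-s'}$, the call of Lemma~\ref{lem:tight} on $Y$ lists a set of implied types that contains all tight constraints. This set is satisfiable, so the solver returns an assignment $y$ that violates no tight constraint. Every other constraint of $\Phi$ has load at most $B-1$. Thus either the algorithm finds a solution in this stage, or $Y'=Y+y$ is a light candidate.

In the second case, let $j$ be the answer for $Y'$, and let $Y''$ be the candidate retained for the pair $(j,C_j)$. The answer for $Y''$ was also $j$, so
\[
\max_{i\in[m]}v_{C_i}(Y'')=v_{C_j}(Y'')\le v_{C_j}(Y')\le B.
\]
Hence $\cL_{t+1}$ contains a light multiset.

By a union bound over the stages, with probability at least $1-2^{-s}$ either a solution is found or $\cL_{mB+1}$ contains a light multiset. The latter is impossible. Each of its $mB+1$ members would violate some $C_j$, so the loads of $C_1,\dots,C_m$ would sum to more than $mB$.
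\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\Gamma$ be a finite set of relations over a finite domain. If $\CSP(\Gamma)$ is in $\mathrm{P}$, then hidden $\CSP(\Gamma)$ can be solved in randomized polynomial time with one-sided error. Otherwise hidden $\CSP(\Gamma)$ is $\mathrm{NP}$-hard.
\end{corollary}

\begin{proof}
Here $q$ and $k$ are constants, and $N\le|\Gamma|n^k$. If $\CSP(\Gamma)$ is decidable in polynomial time, then solutions can also be found in polynomial time~\cite{Coh04}, and Theorem~\ref{thm:transfer} applies. Otherwise $\CSP(\Gamma)$ is NP-complete~\cite{Bul17,Zhu20}. Given an explicit instance, we can compute the violation probabilities of any trial in polynomial time and so simulate the oracle. This reduces $\CSP(\Gamma)$ to its hidden version.
\end{proof}

The learning statement of Theorem~\ref{thm:2sat} extends whenever variables can be fixed, as they can for Horn-$k$SAT and for linear equations.

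\begin{corollary}\label{cor:learn}
Suppose that the solver in Theorem~\ref{thm:transfer} also allows the values of up to $k$ variables to be prescribed. Then, within bounds of the same form and with probability at least $1-2^{-s}$, one can compute all types implied by $\Phi$, and thus an equivalent instance.
\end{corollary}

\begin{proof}
Let $T\in\cT$, and let $\alpha$ be an assignment to its scope that violates it. Write $y^\alpha$ for $y$ overwritten by $\alpha$, and replace each type $T'$ by $y\mapsto T'(y^\alpha)$. This turns $\Phi$ into an instance $\Phi^\alpha$. Its oracle is simulated by overwriting every assignment in a trial, and by assumption we have a solver for its types. The type $T$ is implied exactly when all these instances $\Phi^\alpha$ are unsatisfiable. Apply Theorem~\ref{thm:transfer} to each of the at most $Nq^k$ pairs $(T,\alpha)$, with error probability at most $2^{-s}/(Nq^k)$.
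\end{proof}

The bound on the arity cannot simply be dropped. Consider the single constraint ``$y=u$'' for an unknown $u\in\{0,1\}^n$, which is trivial when given explicitly. The oracle gives the same answer to every trial that is not concentrated on $u$, so finding $u$ takes $\Omega(2^n)$ trials.

\section{Hidden Quantum 1SAT}\label{sec:q}

\subparagraph*{Hidden QSAT.}
We use the quantum model of~\cite{ABGSSZ16}. A 1QSAT instance consists of projectors $\Pi_1,\dots,\Pi_m$, each acting on one of $n$ qubits. The least eigenvalue of $H=\sum_j\Pi_j$ is promised to be either $0$, in which case the instance is \emph{satisfiable}, or greater than $2m\epsilon^2$. A trial is a density matrix $\rho$. The oracle accepts if $\Tr(H\rho)\le m\epsilon^2$, and otherwise returns an index $j$ maximizing the violation $\Tr(\Pi_j\rho)$. To solve the instance to precision $\epsilon$ is to output a state that the oracle accepts if the instance is satisfiable, and \unsat{} otherwise. The proof below also works, unchanged, if acceptance requires $\Tr(\Pi_j\rho)\le\epsilon^2$ for every $j$.

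\subparagraph*{Bloch vectors.}
States of one qubit correspond to vectors $r\in\R^3$ of length at most $1$, and $r=0$ is the maximally mixed state. If the kernel of a rank-one projector has Bloch vector $b$, then the state $r$ has violation $(1-\langle b,r\rangle)/2$. Call a qubit \emph{constrained} if a nonzero projector acts on it. In a satisfiable instance, the nonzero projectors on a constrained qubit $i$ have rank one and a common kernel. We denote its Bloch vector by $b_i$.

\begin{theorem}\label{thm:q}
For $0<\epsilon\le1/2$, a deterministic algorithm solves hidden 1QSAT to precision $\epsilon$ with $O(nm^4/\epsilon^2)$ trials, all product states, in time $O(n^2m^4/\epsilon^2)$. Every algorithm with success probability at least $2/3$ needs $\Omega(1/\epsilon^2)$ trials, even for $n=m=1$.
\end{theorem}

As in~\cite{ABGSSZ16}, we use maximally mixed qubits as a reference against which to test hemispheres. That paper intersects $\log(1/\epsilon)$ hemispheres in succession, and the list sizes multiply. We test four hemispheres at once, chosen so that their intersection is already small.

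\begin{proof}
Choose a set $\cN$ of $O(1/\epsilon^2)$ unit vectors such that every unit vector is within angle $\arctan(\epsilon/2)$ of one of them. Complete each $r\in\cN$ to an orthonormal basis $r,e_1(r),e_2(r)$, and put $e_3(r)=-e_1(r)$ and $e_4(r)=-e_2(r)$. For $\theta>0$, say that $r$ is \emph{$\theta$-close} to a unit vector $b$ if
\begin{equation}\label{eq:close}
\langle b,\ \theta r+e_a(r)\rangle\ge0\qquad\text{for }a=1,2,3,4.
\end{equation}
With $c=\langle b,r\rangle$, this says that $|\langle b,e_1(r)\rangle|$ and $|\langle b,e_2(r)\rangle|$ are at most $\theta c$. So every $b$ has an $(\epsilon/2)$-close vector in $\cN$. Also, \eqref{eq:close} gives $c\ge0$ and $1-c^2\le2\theta^2c^2$, whence $c>0$. It has two further consequences: the violation $(1-c)/2\le(1-c^2)/2$ is at most $\theta^2$, and all four inequalities become strict when $\theta$ is increased.

Put $\theta_i=\frac\epsilon2(1+\frac in)$ for $0\le i\le n$. Let $\cL_0$ consist of the empty tuple. For $i=1,\dots,n$, do the following, stopping with the proposed state as soon as any trial is accepted.
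\begin{enumerate}
\item Form the candidates $(r_1,\dots,r_i)$ by extending each tuple of $\cL_{i-1}$ by each $r_i\in\cN$.
\item For each candidate, propose the product state with Bloch vectors $r_1,\dots,r_i,0,\dots,0$.
\item For each candidate and each $a\in[4]$, propose the product state with Bloch vector $\frac12(\theta_ir_l+e_a(r_l))$ on each qubit $l\le i$, and $0$ on the others. These vectors have length less than $1$.
\item For each quadruple of answers that occurs in Step~3, put one candidate with those answers into $\cL_i$.
\end{enumerate}
If no trial is accepted, output \unsat. Since $|\cL_i|\le m^4$, the cost is as stated. On an unsatisfiable instance, the promise ensures that no trial is accepted.

Suppose that the instance is satisfiable but no trial is accepted. Call $(r_1,\dots,r_i)$ \emph{good} if $r_l$ is $\theta_i$-close to $b_l$ for every constrained $l\le i$. The empty tuple is good. If $\cL_{i-1}$ contains a good tuple, then some candidate $\mathbf r$ of stage $i$ is $\theta_{i-1}$-close on every constrained qubit $l\le i$. Some qubit after $i$ must be constrained. Otherwise the state proposed for $\mathbf r$ in Step~2 would have all violations at most $\epsilon^2$, and would be accepted.

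In every trial of Step~3, each nonzero projector on a qubit after $i$ has violation exactly $1/2$. In the four trials for $\mathbf r$, all other projectors have violation strictly below $1/2$, because $\theta_i>\theta_{i-1}$. So the four answers for $\mathbf r$ are nonzero projectors on qubits after $i$. The candidate retained for this quadruple received the same answers, so in each of its four trials the largest violation is $1/2$. This gives~\eqref{eq:close}, with $\theta=\theta_i$, on every constrained qubit $l\le i$. Hence $\cL_i$ contains a good tuple. By induction we reach stage $n$ and conclude that some qubit after $n$ is constrained, which is absurd.

For the lower bound, take $n=m=1$ and let $b_1$ be uniform on the unit sphere. A fixed state $r$ is accepted only if $\langle b_1,r\rangle\ge1-2\epsilon^2$. The inner product of $b_1$ with a fixed unit vector is uniform on $[-1,1]$, so this has probability at most $\epsilon^2$. All rejected trials receive the same answer. Once the random bits of the algorithm are fixed, its trials up to the first acceptance, and its output if there is none, are therefore independent of $b_1$. An algorithm making $t$ trials thus succeeds with probability at most $(t+1)\epsilon^2$.
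\end{proof}

\end{document}
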